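# A NOTE ON ε-SUBGRADIENTS AND LIPSCHITZ ENVELOPES

Claude

*Autonomous unpublished manuscript*

**We give a short proof of Borwein's sharpened Brøndsted–Rockafellar theorem for proper lower semi-continuous convex functions on a real Banach space. All of its estimates are obtained with the original constants, and the proof quotes only the Hahn–Banach theorem.**

Brøndsted and Rockafellar [3], adapting an ordering argument of Bishop and Phelps [1], showed that an ε-subgradient of such a function lies near an exact subgradient at a nearby point. Borwein [2, Theorem 1] also controlled the function values and the error in each direction, and deduced a strong form of Taylor's formula [12] for the directional derivative.

The shortest earlier proofs known to us take Borwein's route (see also [13, §3.1]). One renorms the space, applies Ekeland's variational principle [6], splits a subgradient by the sum rule, and computes the subgradients of the new norm. There are explicit proximal proofs of the Brøndsted–Rockafellar theorem [4], [5], but they need a minimum to be attained, which can fail in a general Banach space.

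We keep Borwein's norm and replace the other three steps by an argument with a single function, the Lipschitz envelope. Since the envelope is continuous, passing to the limit in one inequality gives a point where it touches the original function. Since it is finite and convex, the Hahn–Banach theorem supports it there.

## 1. Preliminaries.

Let $X$ be a real Banach space with dual $X^*$. A function $f:X\to(-\infty,\infty]$ is *proper* if $\operatorname{dom}f=\{x\mid f(x)<\infty\}$ is nonempty. We abbreviate lower semi-continuous to l.s.c. For convex $f$, $x\in\operatorname{dom}f$ and $\varepsilon\ge0$, write

$$\partial_\varepsilon f(x)=\{x^*\in X^*\mid x^*(h)\le f(x+h)-f(x)+\varepsilon\ \text{ for all }h\in X\},\tag{1}$$

$$f'(x;h)=\inf_{s>0}\frac{f(x+sh)-f(x)}{s}\in[-\infty,\infty],\tag{2}$$

and $\partial f=\partial_0f$. By convexity the infimum in (2) is also the limit as $s\downarrow0$.

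We use the Hahn–Banach theorem for extension from the zero subspace [10, Theorem III.5]:

**(HB)** *If $q:X\to\mathbb R$ is convex and $q(0)=0$, there is a linear functional $u$ on $X$ with $u\le q$.*

In Theorem 2 only, we also use its geometric form: in a normed space, two disjoint nonempty convex sets, one compact and one closed, are strictly separated by a continuous linear functional [11, Theorem 3.4].

## 2. The main result.

The work is all in the following normalized form of the Brøndsted–Rockafellar theorem.

**PROPOSITION 1.** *Let $g:X\to[0,\infty]$ be convex and l.s.c., let $x_0\in\operatorname{dom}g$, and let $p$ be an equivalent norm on the Banach space $X$. Then there are $y\in\operatorname{dom}g$ and $u\in\partial g(y)$ with*

$$g(y)+p(y-x_0)\le g(x_0),\qquad |u(h)|\le p(h)\quad(h\in X).\tag{3}$$

*Proof.* Define the envelope

$$G(x)=\inf_{z\in X}\{g(z)+p(x-z)\}.\tag{4}$$

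It is convex, because the expression in braces is jointly convex in $(x,z)$. The choice $z=x$ and the triangle inequality give

$$0\le G\le g,\qquad G(x+h)\le G(x)+p(h).\tag{5}$$

As $g(x_0)<\infty$, it follows that $G$ is finite and continuous.

Starting from $x_0$, choose successively $x_{n+1}\in\operatorname{dom}g$ with

$$g(x_{n+1})+p(x_n-x_{n+1})\le\tfrac12\bigl(g(x_n)+G(x_n)\bigr).\tag{6}$$

This is possible by (4) if $G(x_n)<g(x_n)$; otherwise take $x_{n+1}=x_n$. The right side of (6) is at most $g(x_n)$. So $g(x_n)$ decreases to some $L\ge0$, and $\sum_n p(x_n-x_{n+1})\le g(x_0)-L$. By completeness $x_n$ converges to a point $y$, and $p(y-x_0)\le g(x_0)-L$. In the limit (6) reads $L\le\frac12(L+G(y))$. Since $g$ is l.s.c., we obtain

$$L\le G(y)\le g(y)\le L.\tag{7}$$

Thus $G(y)=g(y)=L$, and the first part of (3) holds.

By (HB), (5) and (7), there is a linear functional $u$ such that

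$$u(h)\le G(y+h)-G(y)\le\min\{\,p(h),\ g(y+h)-g(y)\,\}\qquad(h\in X).\tag{8}$$

The first bound, applied to $\pm h$, gives $|u|\le p$, so that $u\in X^*$. The second gives $u\in\partial g(y)$. □

**THEOREM 1** (Borwein). *Let $f$ be proper, convex and l.s.c. on the Banach space $X$. Let $\varepsilon>0$, $t\ge0$, $x_0\in\operatorname{dom}f$ and $x_0^*\in\partial_\varepsilon f(x_0)$. Then there are $x_\varepsilon\in\operatorname{dom}f$ and $x_\varepsilon^*\in\partial f(x_\varepsilon)$ satisfying the following, where $1/0=\infty$:*

$$\|x_\varepsilon-x_0\|\le\sqrt\varepsilon,\tag{9}$$

$$|f(x_\varepsilon)-f(x_0)|\le\sqrt\varepsilon\,\bigl(\sqrt\varepsilon+1/t\bigr),\tag{10}$$

$$\|x_\varepsilon^*-x_0^*\|\le\sqrt\varepsilon\,(1+t\|x_0^*\|),\tag{11}$$

$$|x_\varepsilon^*(h)-x_0^*(h)|\le\sqrt\varepsilon\,(\|h\|+t|x_0^*(h)|)\qquad(h\in X),\tag{12}$$

$$x_\varepsilon^*\in\partial_{2\varepsilon}f(x_0).\tag{13}$$

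*Proof.* Put

$$g(x)=f(x)-f(x_0)-x_0^*(x-x_0)+\varepsilon,\qquad p(h)=\sqrt\varepsilon\,(\|h\|+t|x_0^*(h)|).\tag{14}$$

Then $g\ge0$ by hypothesis, $g(x_0)=\varepsilon$, and $p$ is an equivalent norm. Take $y$ and $u$ from Proposition 1, and set $x_\varepsilon=y$ and $x_\varepsilon^*=x_0^*+u$. The relation $u\in\partial g(y)$ says that $x_\varepsilon^*\in\partial f(x_\varepsilon)$. The bound $|u|\le p$ is (12), which implies (11).

By (3) we have $p(y-x_0)\le\varepsilon$ and $|g(y)-\varepsilon|\le\varepsilon$, that is,

$$\|y-x_0\|+t|x_0^*(y-x_0)|\le\sqrt\varepsilon,\qquad |f(y)-f(x_0)-x_0^*(y-x_0)|\le\varepsilon.\tag{15}$$

These give (9) and (10). Lastly, for every $x\in X$,

$$u(x-x_0)=u(x-y)+u(y-x_0)\le g(x)-g(y)+p(y-x_0)\le g(x)+\varepsilon,\tag{16}$$

which by (14) is (13). □

**REMARKS.** (1) The inequalities (15) also give $\|x_\varepsilon-x_0\|+t|f(x_\varepsilon)-f(x_0)|\le\sqrt\varepsilon+t\varepsilon$. This is the refinement numbered (15′) in [2].

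(2) The ingredients have the following sources. The substitution (14) is Borwein's, up to normalization. The function $G$ is the classical Pasch–Hausdorff envelope. Its connection with bounded subgradients, at the points where it agrees with $g$, is well known; see Hiriart-Urruty [8]. Such envelopes are used in [7] to reduce Ekeland's principle to the case of continuous functions. The equality $G(y)=g(y)$, together with the first part of (3), is the non-strict form of Ekeland's conclusion, and the halving in (6) is modelled on the usual proof of that principle [6]. What we add is the use of $G$ both to choose the sequence and to supply the functional.

(3) This shortens both halves of the argument. The usual construction of $y$ orders the space and approximately minimizes $g$ over the sets $\{z\mid g(z)+p(z-x_n)\le g(x_n)\}$. One then checks that these sets are nested, that the limit belongs to all of them, and that it is extremal for the order. In (6) the infima are values of one continuous function, and the line (7) replaces those checks.

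The usual construction of $u$ needs a sum rule or sandwich theorem for the extended-valued function $g$. In (8) we support a finite function, and read off the subgradient inequality and the estimate (12) together. No subgradient of a norm, and no dual norm of $p$, has to be computed.

For completeness we derive the other theorem of [2]. The deduction follows Borwein's, including his separation of a segment from the epigraph, but treats finite and infinite derivatives together. For $\varepsilon>0$ and $x_0\in\operatorname{dom}f$, let $S_\varepsilon(x_0)$ consist of those $x^*\in\partial_\varepsilon f(x_0)$ which belong to $\partial f(x)$ for some $x$ with $\|x-x_0\|\le\varepsilon$ and $|f(x)-f(x_0)|\le\varepsilon$.

**THEOREM 2** (Borwein, after Taylor). *If $f$ is proper, convex and l.s.c. on the Banach space $X$, then for all $x_0\in\operatorname{dom}f$ and $h\in X$,*

$$f'(x_0;h)=\inf_{\varepsilon>0}\ \sup\{x^*(h)\mid x^*\in S_\varepsilon(x_0)\}.\tag{17}$$

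*Proof.* Translate so that $x_0=0$ and $f(0)=0$. Every $x^*\in S_\varepsilon(0)$ satisfies $x^*(h)\le(f(sh)+\varepsilon)/s$ for all $s>0$. Taking infima over $\varepsilon$ and $s$ shows that the right side of (17) is at most the left.

For the reverse inequality we may suppose $f'(0;h)>-\infty$. Fix $\varepsilon>0$ and a real number $d<f'(0;h)$, and let $0<\delta<1$ with $2\sqrt\delta\le\varepsilon$. By (2), the segment $\{(sh,sd-\delta)\mid0\le s\le1\}$ misses the closed convex epigraph of $f$. Strict separation gives $v\in X^*$ and $r,c\in\mathbb R$ with

$$r(sd-\delta)-s\,v(h)<c<rf(x)-v(x)\qquad(0\le s\le1,\ x\in\operatorname{dom}f).\tag{18}$$

At $s=0$ and $x=0$ this reads $-r\delta<c<0$. Hence $r>0$, and we rescale so that $r=1$. The right inequality now gives $v\in\partial_\delta f(0)$. The left one, at $s=1$, gives $v(h)>d-\delta$.

Apply Theorem 1 to $v$, with $\delta$ in place of $\varepsilon$ and with $t=1$. By (9), (10) and (13), the resulting subgradient $x^*$ lies in $S_\varepsilon(0)$. The function $a\mapsto a-\sqrt\delta\,|a|$ is increasing, so (12) yields

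$$x^*(h)\ge v(h)-\sqrt\delta\,|v(h)|-\sqrt\delta\,\|h\|\ge d-\delta-\sqrt\delta\,\bigl(|d-\delta|+\|h\|\bigr).\tag{19}$$

Letting $\delta\downarrow0$ shows that the supremum in (17) is at least $d$. Since $d$ and $\varepsilon$ were arbitrary, (17) follows. □

The applications in [2], among them Rockafellar's theorem that $\partial f$ is maximal monotone for such $f$, now follow as they do there. For another short passage from the Brøndsted–Rockafellar theorem to maximal monotonicity, see [9].

## REFERENCES

1. E. Bishop and R. R. Phelps, *The support functionals of a convex set*, Proc. Sympos. Pure Math., **7**, Amer. Math. Soc., 1963, 27–35.
2. J. M. Borwein, *A note on ε-subgradients and maximal monotonicity*, Pacific J. Math., **103** (1982), 307–314.
3. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., **16** (1965), 605–611.
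4. G. Carlier, *Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport*, SIAM J. Optim., **33** (2023).
5. A. Domínguez Corella and A. Villegas-Acuña, *The Brøndsted–Rockafellar theorem in geodesic spaces*, arXiv:2606.00283 (2026).
6. I. Ekeland, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.), **1** (1979), 443–474.
7. D. Fernández-Duque, P. Shafer and K. Yokoyama, *Ekeland's variational principle in weak and strong systems of arithmetic*, arXiv:1902.03915 (2019).
8. J.-B. Hiriart-Urruty, *Lipschitz r-continuity of the approximate subdifferential of a convex function*, Math. Scand., **47** (1980), 123–134.
9. M. Ivanov and N. Zlateva, *Maximal monotonicity of the subdifferential of a convex function: a direct proof*, arXiv:1608.08861 (2016).
10. M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*, revised ed., Academic Press, 1980.
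11. W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.
12. P. D. Taylor, *Subgradients of a convex function obtained from a directional derivative*, Pacific J. Math., **44** (1973), 739–747.
13. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
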